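# Combining quantile inactivity time with quantile residual life

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile inactivity time summarizes the life lost by subjects who fail before a given time, and quantile residual life summarizes the life left to those who survive it. It has been suggested that the two be analyzed in parallel. We study what such an analysis determines when it uses one level $\lambda$ for inactivity time, one level $\alpha$ for residual life, and follow-up ending at $\tau$. The answer depends on $\delta=\alpha-(1-\lambda)F(\tau)$, where $F$ is the lifetime distribution function. The two curves determine $F$ up to $\tau$ if and only if $\delta\le0$. The same condition is necessary and sufficient for less life lost and more life left to imply better survival. We obtain the exact order of the error in $F$ caused by errors in the curves. We then show that, for $\lambda+\alpha\le1$ and positive analytic conditional densities, the log-linear regression models for the two quantities hold together on intervals of time points only if a continuous covariate has no effect. For medians, an explicit family of singular distributions escapes this conclusion.

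## 1 Introduction

A fixed time point $t_0$ divides a cohort into those who have experienced an event and those who have not. Inactivity time, or lost lifespan, describes the first group, and residual life describes the second. Both are measured in units of time and are easy to communicate. Balmert and Jeong (2017) developed inference for quantile lost lifespan, and Balmert, Li, Peng and Jeong (2020) proposed a log-linear regression model for it. The latter authors let $t_0$ vary, read a longer lost lifespan as a worse prognosis, and suggest a parallel analysis of residual life. The corresponding model for residual life is that of Jung, Jeong and Bandos (2009).

Since the two summaries cover complementary groups, one might expect them to give a complete account of survival. Suppose that a treatment shortens the median lost lifespan and lengthens the median residual life at every time point of a trial. Must it improve survival? Do the two curves determine the survival curve? Can the two regression models be correct at once?

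Each summary has been studied separately. One percentile residual life function does not determine a distribution (Arnold and Brockett, 1983; Gupta and Langford, 1984). Two such functions do, if $\log(1-\alpha_1)/\log(1-\alpha_2)$ is irrational and they are known on the whole support; see Joe (1985), Song and Cho (1995) and Lin (2009). Nair and Vineshkumar (2011) and Shafaei Noughabi (2016) treated the corresponding problem for inactivity time. Franco-Pereira et al. (2011) studied the ordering of distributions by percentile residual life. Ma and Wei (2012) considered when the residual life regression model, taken alone, corresponds to a survival function.

To our knowledge, the mixed pair has not been examined. In this paper we show that it behaves differently from either curve alone. An inequality replaces the irrationality condition, and identification remains possible and stable under limited follow-up. Our main result is that the two regression models, each imposed at a single level, exclude any effect of a continuous covariate. The proofs use the linearization of Koenigs (1884), the functional equations of de Rham (1957), and classical distortion estimates from one-dimensional dynamics.

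Section 2 introduces the notation, and Section 3 states the results. Section 4 gives examples that delimit the assumptions. Section 5 revisits the published breast cancer analysis, and Section 6 concludes. Proofs are in the appendices.

## 2 Quantile Inactivity Time and Residual Life Functions

Let $\mathcal F$ be the class of continuous, strictly increasing distribution functions on $[0,\infty)$ with $F(0)=0$. Write $Q=F^{-1}$ and $F(\infty)=1$. Fix $\lambda,\alpha\in(0,1)$ and put

$$a=1-\lambda,\qquad b=1-\alpha,\qquad L(u)=au,\qquad R(u)=\alpha+bu .$$

For $T\sim F$, let $\theta(t)$ be the $\lambda$-quantile of $t-T$ given $T\le t$, with $\theta(0)=0$. Let $r(t)$ be the $\alpha$-quantile of $T-t$ given $T>t$. The maps $\varphi(t)=t-\theta(t)$ and $\psi(t)=t+r(t)$ are characterized by

$$F\circ\varphi=L\circ F,\qquad F\circ\psi=R\circ F. \tag{1}$$

Suppose that follow-up ends at $\tau\in(0,\infty]$. Under independent right censoring, the available curves are $\theta(t)$ and $r^\tau(t)=\min\{r(t),\tau-t\}$ for $t\le\tau$. Put $p=F(\tau)$. We assume throughout that $p>\alpha$, so that the $\alpha$-quantile of $T$ is reached during follow-up. Define

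$$\delta=\alpha-(1-\lambda)p,\qquad \delta_+=\max(\delta,0).$$

When $\tau=\infty$, the condition $\delta\le0$ is $\lambda+\alpha\le1$. When $\tau<\infty$, it can be read from the curves themselves:

$$\delta\le0\iff \theta(\tau)+r(0)\le\tau. \tag{2}$$

A tilde marks quantities belonging to a second distribution $\tilde F\in\mathcal F$, and $\|\cdot\|$ is the supremum norm over the relevant interval. We say that $\tilde F$ *improves on* $F$ at $(\lambda,\alpha)$ if $\tilde\theta\le\theta$ and $\tilde r^\tau\ge r^\tau$ throughout follow-up.

Given a scalar covariate $z$, the two regression models are

$$\log\theta(t\mid z)=\beta_0(t)+\beta_1(t)z, \tag{3}$$

$$\log r(t\mid z)=\gamma_0(t)+\gamma_1(t)z. \tag{4}$$

Any other covariates are held fixed and absorbed into the intercepts.

## 3 Identification and Compatibility

The first theorem describes what the two curves say about survival.

**Theorem 1.** *Let $F\in\mathcal F$.*

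1. *If $\tilde F$ improves on $F$ at $(\lambda,\alpha)$, then $\tilde F-F\le\delta_+$ on $[0,\tau]$.*
2. *If $0<\eta<\delta$, there is a smooth increasing diffeomorphism $h$ of $[0,1]$ such that $\tilde F=h\circ F$ satisfies $\tilde F\ge F$ everywhere and $\|\tilde F-F\|>\eta$ on $[0,\tau]$. Yet $\tilde F$ improves on $F$ at every $(\lambda',\alpha')$ with $\lambda'\ge\lambda$ and $\alpha'\ge\alpha$.*
3. *The curves $(\theta,r^\tau)$ determine $F$ on $[0,\tau]$, within $\mathcal F$, if and only if $\delta\le0$.*

For medians, $\delta=\{1-F(\tau)\}/2$. Thus medians suffice under complete follow-up and fail under every finite follow-up. For lower quartiles, $\delta\le0$ as soon as one third of the cohort has failed.

Smoothness can restore identification when $\delta>0$, but it cannot restore the same stability. For an integer $s\ge1$, let $\mathcal N_s$ consist of the $\tilde F\in\mathcal F$ for which $g(u)=\tilde F(Q(u))-u$ has a Lipschitz $(s-1)$st derivative on $[0,p]$, with $|g'|\le1/2$ and $|g^{(s)}|\le1/2$ almost everywhere. Define

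$$\omega_s(\varepsilon)=\sup\{\|\tilde F-F\|:\ \tilde F\in\mathcal N_s,\ \|\tilde\theta-\theta\|\le\varepsilon,\ \|\tilde r^\tau-r^\tau\|\le\varepsilon\},$$

with all norms taken over $[0,\tau]$.

**Theorem 2.** *Suppose that $\tau<\infty$, that $p-\alpha\ge c_0>0$, and that $F$ has a density between $1/M$ and $M$ on $[0,\tau]$. There are positive constants $c,C,\varepsilon_0$, depending only on $\lambda,\alpha,s,M,c_0$, such that*

$$c\,(\varepsilon+\delta_+\varepsilon^{1-1/s})\le\omega_s(\varepsilon)\le C\,(\varepsilon+\delta_+\varepsilon^{1-1/s}),\qquad 0<\varepsilon\le\varepsilon_0 .$$

When $\delta\le0$, errors in the curves pass to the survival function with no loss of order. When $\delta>0$, the exponent is the one associated with recovering a first derivative. The constants do not depend on $\delta$, so the theorem also locates the transition, at $\delta\asymp\varepsilon^{1/s}$.

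Theorem 1 suggests that (3) and (4) together might specify a flexible model for the whole conditional distribution. The next theorem shows that they do not.

**Theorem 3.** *Let $\lambda+\alpha\le1$. Let $\mathcal Z\subset\mathbb R$ have a finite accumulation point, and let $F_z\in\mathcal F$ for $z\in\mathcal Z$. Assume one of the following.*

*(i) Each $F_z$ has a positive real-analytic density on $(0,\infty)$. For all $z\in\mathcal Z$, model (3) holds on one nonempty open interval of time points and model (4) holds on another, possibly the same.*

*(ii) Each $F_z$ has a positive continuous density on $(0,\infty)$. For all $z\in\mathcal Z$, both models hold at every $t>0$, with real-analytic coefficient functions.*

*Then $\beta_1=\gamma_1=0$, and $F_z$ does not depend on $z$.*

In (i), the intervals may be arbitrarily short, so limited follow-up is covered. No regularity in $z$ is assumed, and none at $t=0$ or $t=\infty$. The class includes Weibull, gamma, log-normal and log-logistic laws and their finite mixtures, with parameters depending arbitrarily on $z$.

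The proof extrapolates. Formulas (3) and (4) make sense for every real $z$, although outside $\mathcal Z$ they need not describe a distribution. We show that, when both hold, they do describe a distribution at every real $z$. Since inactivity time cannot exceed $t$, this forces $\beta_1=0$.

## 4 Examples

**A harmful treatment.** Take medians, and suppose that a quarter of the control group is alive at the end of follow-up. Then $\delta=1/8$. By Theorem 1, a treatment can raise cumulative mortality by almost 12.5 percentage points, never lower it, and still improve on control at $(1/2,1/2)$. Its median lost lifespan is strictly shorter at exactly those times when its cumulative mortality is higher; see Appendix A.

**Each model alone.** Exponential regression satisfies (4) with a nonzero slope. For (3), take $\lambda=1/2$ and

$$\theta(t\mid z)=\frac{t(1+t)}{2+t}\exp\Big\{\frac{zt}{(1+t)^3}\Big\}.$$

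Here $\varphi_z'(t)=2/(2+t)^2+O\{|z|/(1+t)^2\}$, which is positive for small $|z|$. Also $\varphi_z(0)=0$, $\varphi_z'(0)=1/2$ and $\varphi_z(\infty)=1$. The Koenigs limit $K_z=\lim_n2^n\varphi_z^n$, where powers denote iterates, is analytic with positive derivative. It satisfies $K_z\circ\varphi_z=K_z/2$ and is bounded by $2K_z(1)$. Hence $F_z=K_z/K_z(\infty)$ has a positive analytic density and satisfies (3). So Theorem 3 needs both models.

**Both models, without a density.** The density assumption in (ii) cannot be removed.

**Proposition 1.** *Let $\lambda=\alpha=1/2$. For each $z\in[0,1]$ there is a unique $F_z\in\mathcal F$ with*

$$\log\theta(t\mid z)=\log\frac{t^2}{1+t}+\frac{z}{(1+t)^2},\qquad \log r(t\mid z)=0\qquad(t>0).$$

*Every $F_z$ is singular with respect to Lebesgue measure.*

At $z=0$, equations (1) are de Rham's equations for Minkowski's question mark function, and $F_0(t)={?}\{t/(1+t)\}$. The singularity of solutions to such equations is a familiar phenomenon (Okamura, 2015). Here it shows that smooth, innocuous-looking regression coefficients can specify a lifetime with no density.

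## 5 Application

Balmert et al. (2020, Table 3) report quartiles of lost lifespan for the NSABP B-04 breast cancer trial. Their estimates at $\tau=25$ years give the following values of $\tau-\theta(\tau)$, in years.

| $\lambda$ | Node-negative | Node-positive |
|---|---|---|
| 0.25 | 15.7 | 10.8 |
| 0.50 | 8.4 | 5.7 |
| 0.75 | 3.9 | 2.4 |

By (2), a residual life analysis at level $\alpha$ completes the lost lifespan analysis exactly when the $\alpha$-quantile of survival time does not exceed the tabulated value. For node-negative patients, the lower quartile of lost lifespan can therefore be paired with any level $\alpha$ reached within 15.7 years. The upper quartile requires a level reached within 3.9 years. These figures are point estimates.

Their multivariate median models also have nonzero coefficients for age and tumor size. Suppose that such a model is exact on an interval of time points and that the conditional densities are positive and analytic. By Theorem 3, the log-linear median residual life model is then misspecified on every interval. At least one of the two parallel fits should be treated as a working approximation.

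## 6 Conclusions

One quantile of life lost and one quantile of life left determine survival, and order it correctly, exactly when $\theta(\tau)+r(0)\le\tau$. Under limited follow-up, this favors lower quantiles over the customary medians. In the range of levels where the two curves can determine survival, their log-linear regression models cannot both express the effect of a continuous covariate on a smooth lifetime distribution of the kind covered by Theorem 3.

Theorem 3 does not address models imposed at finitely many time points, or covariates with finitely many values. We have not determined whether it extends to $\lambda+\alpha>1$, or to smooth coefficient functions that are not analytic.

## Appendix A: Proof of Theorem 1

A *word* is a composition $V=A_1\cdots A_n$ with letters $A_i\in\{L,R\}$; the empty word is the identity. Its slope is denoted by $\rho_V$. Put $\kappa=\max(a,b)$ and $G=(ap,\alpha)$, which is empty when $\delta\le0$. Every point of $[0,p]\setminus G$ is $Lu$ or $Ru$ for some $u\in[0,p]$.

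Given $\tilde F$, put $h=\tilde F\circ Q$ and $g(u)=h(u)-u$. For $u=F(t)$, equations (1) give

$$\begin{aligned}
\tilde F(\tilde\varphi(t))-\tilde F(\varphi(t))&=ag(u)-g(Lu),\\
\tilde F(\tilde\psi(t)\wedge\tau)-\tilde F(\psi(t)\wedge\tau)&=\{Rh(u)\wedge h(p)\}-h(Ru\wedge p).
\end{aligned}\tag{5}$$

Let $d$ be the supremum of the absolute values in (5) over $t\le\tau$. Let $e$ be the larger of

$$\sup_{0\le u\le p}|g(Lu)-ag(u)|\qquad\text{and}\qquad\sup_{u\ge0,\ Ru\le p}|g(Ru)-bg(u)|.$$

If $|g|$ attains its maximum over $[0,p]$ outside $G$, then $\|g\|\le\kappa\|g\|+e$. Therefore

$$\|g\|\le\max\Big\{\frac{e}{1-\kappa},\ \sup_G|g|\Big\}, \tag{6}$$

where the supremum over an empty set is zero.

**Lemma 1.** *We have $d\le e$, and $d=0$ implies $e=0$. If $g$ is $1/2$-Lipschitz and $2d<p-\alpha$, then $e\le3d$.*

*Proof.* Only the terms involving $R$ need attention. If $Ru\le p$, truncation at $h(p)$ brings $Rh(u)$ no farther from $h(Ru)$. If $Ru>p$, then $Rh(u)\ge Rh(R^{-1}p)\ge h(p)-e$. Thus $d\le e$.

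If $h(Ru)<h(p)-d$, the first minimum in (5) must equal $Rh(u)$, so $|g(Ru)-bg(u)|\le d$. When $d=0$, this covers all $u$ with $Ru<p$, and continuity gives $e=0$. Under the Lipschitz condition, it covers all $u$ with $Ru<p-2d$, including $u=0$. The remaining $u$ form an interval of length $2d/b$, on which $g(Ru)-bg(u)$ is $b$-Lipschitz. Hence $e\le3d$. ∎

**Lemma 2.** *Let $\delta>0$. There is an open interval $G_0\subset G$ of length $\delta/2$ with the following property. For every $g_0\in C_c^\infty(G_0)$ and $\rho\in[0,1]$, there is a $\|g_0'\|$-Lipschitz function $g$ on $[0,p]$ with*

$$g(0)=g(p)=0,\qquad\|g\|=\|g_0\|,\qquad e\le\rho\|g_0\|.$$

*If $\rho>0$, then $g$ is smooth and $\|g^{(j)}\|\le\rho^{1-j}\|g_0^{(j)}\|$ for $j\ge1$.*

*Proof.* Define $E=L^{-1}$ on $[0,ap]$ and $E=R^{-1}$ on $[\alpha,p]$, and leave $E$ undefined on $G$. The $E$-orbit of $p$ contains at most one point of $G$. Choose $G_0$ to avoid it.

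Call $V=A_1\cdots A_n$ *admissible* if $A_k\cdots A_n(G_0)\subset[0,p]$ for every $k$. The $E$-orbit of a point of $V(G_0)$ recovers the letters of $V$ and stops in $G_0$. The intervals $V(G_0)$, for admissible $V$, are therefore disjoint, and they contain neither $0$ nor $p$.

If $V$ is admissible, so is $LV$. If in addition $RV(G_0)$ meets $[0,p]$, then $RV$ is admissible. Otherwise $RV(G_0)$ would contain $p$, whose orbit would enter $G_0$.

Set

$$g=\sum_{V\text{ admissible},\ \rho_V\ge\rho}\rho_V\,g_0\circ V^{-1}.$$

Disjointness gives the norm and derivative bounds. Let $A\in\{L,R\}$ and $u,Au\in[0,p]$. Then $g(Au)=\rho_Ag(u)$, unless $u\in V(G_0)$ for an admissible $V$ with $\rho_{AV}<\rho\le\rho_V$. In that case $g(Au)=0$ and $\rho_A|g(u)|\le\rho\|g_0\|$. ∎

*Part 1.* Improvement and (5) give $g(Lu)\le ag(u)$ for $u\le p$, and $g(Ru)\le bg(u)$ when $Ru\le p$. A positive maximum of $g$ can therefore be attained only in $G$. Taking $u=0$ in the second inequality gives $h(\alpha)\le\alpha$. Hence $g\le\alpha-ap=\delta$ on $G$.

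*Part 2.* Choose a smooth increasing diffeomorphism $h$, equal to the identity outside a compact subinterval of $G$, such that $g\ge0$ and $\max g>\eta$. Let $L',R'$ be the maps for $(\lambda',\alpha')$. For $u\le p$, we have $L'u\le ap$ and $R'u\ge\alpha$. Consequently

$$h(L'u)=L'u\le L'h(u),\qquad h(R'u)=R'u\le R'h(u).$$

These inequalities give improvement at $(\lambda',\alpha')$. The first is strict exactly where $g(u)>0$.

*Part 3.* If $\delta\le0$ and the curves agree, Lemma 1 and (6) give $g=0$. If $\delta>0$, apply Lemma 2 with $\rho=0$ and $0<\|g_0'\|\le1/2$, and extend $g$ by zero to $[0,1]$. Then $\tilde F=F+g\circ F$ belongs to $\mathcal F$, differs from $F$ on $[0,\tau]$, and has $d=0$. ∎

## Appendix B: Proof of Theorem 2

Constants below depend only on the quantities listed in the theorem. Every $\tilde F\in\mathcal N_s$ has a density between $1/(2M)$ and $3M/2$ on $[0,\tau]$. By Lemma 1, for small $\varepsilon$, curve errors of at most $\varepsilon$ imply $e\le5M\varepsilon$. Conversely, $e\le\varepsilon/(2M)$ implies curve errors of at most $\varepsilon$.

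*Upper bound.* By (6), it suffices to bound $g$ on $G$ when $\delta>0$. Put $x_j=RL^jR(0)=\alpha+b\alpha a^j$. Starting from $g(0)=0$ and applying the letters in turn gives $|g(x_j)|\le e/(1-\kappa)$ whenever $x_j\le p$.

Let $j_0\ge0$ be the least index with $b\alpha a^{j_0}\le c_0\delta$. The $s$ nodes $x_{j_0},\dots,x_{j_0+s-1}$ lie in $(\alpha,\min\{p,\alpha+\delta\}]$. Their mutual distances are at least $c\delta$.

For $\rho=a^k$ with $k\ge0$, put $g_\rho(u)=g(\rho u)/\rho$. Iterating the bound on $g(Lu)-ag(u)$ gives

$$\|g_\rho-g\|\le\frac{e}{(1-a)\rho},\qquad\|g_\rho^{(s)}\|\le\frac{\rho^{s-1}}2 .$$

Thus $|g_\rho|\le C\varepsilon/\rho$ at the nodes. Their Lagrange basis polynomials are bounded by $C$ on $G$. Interpolating $g_\rho$ at the nodes, with the usual remainder bound, yields

$$\sup_G|g|\le C(\varepsilon/\rho+\delta^s\rho^{s-1}).$$

If $\delta^s\le\varepsilon$, take $\rho=1$. Otherwise choose $k$ so that $a\varepsilon^{1/s}/\delta<\rho\le\varepsilon^{1/s}/\delta$. The upper bound follows in both cases.

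*Lower bound.* The function $g(u)=-c\varepsilon u$ has $e=c\alpha\varepsilon$ and $\|g\|\ge c\alpha\varepsilon$. This suffices when $\delta_+\le\varepsilon^{1/s}$.

Otherwise put $\rho=\varepsilon^{1/s}/\delta$. Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$, and apply Lemma 2 to

$$g_0(u)=c\,\delta^s\rho^{s-1}\chi\{2(u-\inf G_0)/\delta\}.$$

Then $e\le c\varepsilon$ and $\|g\|=c\,\delta\varepsilon^{1-1/s}$. For $1\le j\le s$, we also have $\|g^{(j)}\|\le c\,2^j\|\chi^{(j)}\|(\delta\rho)^{s-j}$.

For small $c$, both constructions define $\tilde F=F+g\circ F$ on $[0,\tau]$ with $\tilde F(\tau)<1$. They extend to members of $\mathcal N_s$ with curve errors at most $\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

Here $\alpha\le a$, so $L[0,1]\cup R[0,1]=[0,1]$. A word is *mixed* if it contains both letters. A nonempty word $V$ has a unique fixed point $u_V$, which lies in $(0,1)$ exactly when $V$ is mixed.

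**Lemma 3.** *Let $N\subset(0,1)$ be nonempty, with no accumulation point in $(0,1)$, and suppose that $N\subset L(N)\cup R(N)$. Then $u_V\in N$ for some mixed word $V$.*

*Proof.* Choose $u_n\in N$ and letters $A_n$ with $u_n=A_n(u_{n+1})$. While $u_n<\alpha$, the letter must be $L$, so the sequence increases geometrically. The last term of such a run lies in $[a\alpha,\alpha)$. Similarly, a run of terms above $a$ ends in $(a,R(a)]$. All other terms lie in $[\alpha,a]$. The sequence therefore visits the finite set $N\cap[a\alpha,R(a)]$ infinitely often, and some value repeats. ∎

### Extension of the formulas

Under (i), $\log\theta(t\mid z)$ and $\log r(t\mid z)$ are analytic in $t>0$. Solving (3) and (4) at two values of $z$ defines analytic coefficient functions on $(0,\infty)$. By the identity theorem, the models then hold for every $t>0$ and $z\in\mathcal Z$. It thus suffices to treat (ii).

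For every real $z$, define

$$\varphi_z(t)=t-e^{\beta_0(t)+\beta_1(t)z},\qquad\psi_z(t)=t+e^{\gamma_0(t)+\gamma_1(t)z}.$$

These functions are analytic on $(0,\infty)\times\mathbb R$, and $\varphi_z(t)<t<\psi_z(t)$.

For $z\in\mathcal Z$, we have $r(t\mid z)\to Q_z(\alpha)\in(0,\infty)$ as $t\downarrow0$. Hence $\gamma_0$ and $\gamma_1$ have finite limits at zero. So $\psi$ extends continuously to $[0,\infty]\times\mathbb R$, with $\psi_z(\infty)=\infty$, and $\psi_z(0)$ is positive and analytic in $z$.

The function $\ell_t(z)=-t\log\{1-\varphi_z(t)/t\}$ is affine in $z$. For $z\in\mathcal Z$, it tends to $Q_z(a)$ as $t\to\infty$. It therefore converges locally uniformly to an affine function $m(z)$. Since $\varphi_z(t)=t(1-e^{-\ell_t(z)/t})$, the map $\varphi$ extends continuously to $(0,\infty]\times\mathbb R$, with $\varphi_z(\infty)=m(z)$.

For a word $V$, let $v_z$ be the composition obtained by replacing $L$ with $\varphi_z$ and $R$ with $\psi_z$, wherever this is defined. Call $z$ *regular* if there is an $F_z\in\mathcal F$ such that

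- equations (1) hold for $F_z,\varphi_z,\psi_z$, so that in particular $\varphi_z>0$ on $(0,\infty)$; and
- $F_z$ has a finite positive derivative at $Q_z(u_V)$ for every mixed word $V$.

Every $z\in\mathcal Z$ is regular. At a regular $z$, differentiating $F_z\circ v_z=V\circ F_z$ at the fixed point gives

$$v_z'\{Q_z(u_V)\}=\rho_V\qquad\text{for every mixed }V. \tag{7}$$

### Continuation in the covariate

**Lemma 4.** *If regular points $z_n\ne z_*$ converge to a real number $z_*$, then all points in a neighborhood of $z_*$ are regular.*

*Proof.* A subscript $*$ denotes evaluation at $z_*$.

*Step 1: the limiting maps are strictly increasing.* As limits, $\varphi_*$ and $\psi_*$ are nondecreasing, and $0\le\varphi_*(t)<t$. Moreover,

$$\varphi_*(\infty)=\lim_nQ_{z_n}(a)\ge\lim_nQ_{z_n}(\alpha)=\psi_*(0)>0 .$$

Both maps are thus nonconstant and analytic, hence strictly increasing. In particular, $\varphi_*>0$ on $(0,\infty]$.

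*Step 2: some word is a contraction.* The map $P=\varphi_*\circ\psi_*$ sends $[0,\infty]$ into a compact interval in $(0,\infty)$. Let $B\subset(0,\infty)$ be a compact interval containing that image in its interior. Let $x_*$ be the largest fixed point of $P$. Then $P^k(t)\downarrow x_*$ for $t>x_*$, and $0\le P'(x_*)\le1$.

We claim that $(P^k)'\to0$ uniformly on compact subsets of $(x_*,\infty)$. This is immediate if $P'(x_*)<1$. If $P'(x_*)=1$, choose $x_0>x_*$ with $P'>0$ on $[x_*,x_0]$. Some iterate of $P$ maps the given compact set into an interval $J=[P^i(x_0),x_0]$ with $i\ge1$. Telescoping gives

$$\sum_{k\ge0}|P^k(J)|\le i(x_0-x_*).$$

Since $\log P'$ is Lipschitz on $[x_*,x_0]$, the oscillation of $\log(P^k)'$ on $J$ is bounded uniformly in $k$. Hence $\sup_J(P^k)'\le C|P^k(J)|/|J|\to0$, which proves the claim.

The map $\psi_*$ has no finite fixed point, so we can choose $j$ with $\psi_*^j(0)>x_*$. Put $W=(LR)^kR^j$. For large $k$, the claim gives $|w_*'|\le1/4$ on $B$. By continuity, there is an open interval $U\ni z_*$ on which $w_z$ is defined, maps $[0,\infty]$ into the interior of $B$, and satisfies $|w_z'|\le1/2$ on $B$. Its unique fixed point $x(z)$ is analytic in $z$. By (7) at the points $z_n$ and the identity theorem, $w_z'(x(z))=\rho_W$ throughout $U$.

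*Step 3: a candidate distribution function.* Define the Koenigs function

$$K(t,z)=\lim_{k\to\infty}\rho_W^{-k}\{w_z^k(t)-x(z)\}.$$

To see that it is analytic, fix $\sigma$ with $\sigma^2<\rho_W<\sigma<1$. In a small complex neighborhood of any point $(x(z_0),z_0)$, we have $|w_z^k(t)-x(z)|=O(\sigma^k)$ uniformly. Successive terms in the limit then differ by $O\{(\sigma^2/\rho_W)^k\}$. So $K$ is analytic there, and $\partial_tK(x(z),z)=1$.

The relation $K(t,z)=\rho_W^{-k}K(w_z^k(t),z)$ shows that $K$ is continuous on $[0,\infty]\times U$ and analytic on $(0,\infty)\times U$. It also shows that $K(0,z)$ and $K(\infty,z)$ are analytic in $z$. The function $K(\cdot,z_*)$ is nondecreasing and nonconstant. After shrinking $U$, we may therefore define

$$H_z(t)=\frac{K(t,z)-K(0,z)}{K(\infty,z)-K(0,z)} .$$

At $z=z_n\in U$, the identity $F_z(w_z^k(t))-u_W=\rho_W^k\{F_z(t)-u_W\}$ gives $K(t,z)=\{F_z(t)-u_W\}/F_z'(x(z))$. Hence $H_{z_n}=F_{z_n}$.

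*Step 4: quantile curves cannot cross.* For each word $V$, put $q_V(z)=v_z(\infty)$. We show by induction on the length of $V$ that $q_V$ is defined on all of $U$ and satisfies

$$H_z(q_V(z))=V(1), \tag{8}$$

and that it is positive, finite and analytic unless $V$ is a power of $R$. For powers of $R$, including the empty word, $q_V\equiv\infty$ and (8) is immediate.

Prefixing $R$ to any other word preserves positivity and analyticity. Equation (8) then follows from its validity at the $z_n$.

Now prefix $L$. The function $q(z)=\varphi_z(q_V(z))$ is analytic on $U$, and is positive at $z_*$ by Step 1. On the component of $\{q>0\}$ containing $z_*$, the identity theorem gives $H_z(q(z))=aV(1)>0$. An endpoint of this component inside $U$ would give $H_z(0)>0$, which is false. The component is therefore $U$, and the induction is complete.

The set $D=\{V(1):V\text{ a word}\}$ is dense in $[0,1]$, because the images of $[0,1]$ under words of length $n$ cover $[0,1]$ and have lengths at most $\kappa^n$. If two words have the same value at 1, their curves agree at the $z_n$, hence on $U$. We may thus write $q(u,z)$ for $u\in D$.

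By (8), curves belonging to different values of $u$ never meet. They therefore keep the order they have at $z_n$, and $q(\cdot,z)$ is strictly increasing for every $z\in U$.

Let $Q_z^-$ and $Q_z^+$ denote its left and right limits through $D$. For $0<u<1$, these limits lie in $(0,\infty)$ and satisfy

$$H_z(Q_z^\pm(u))=u,\qquad Q_z^\pm(Lu)=\varphi_z(Q_z^\pm(u)),\qquad Q_z^\pm(Ru)=\psi_z(Q_z^\pm(u)). \tag{9}$$

Also $Q_z^+(0)=0$ and $Q_z^-(1)=\infty$, since neither map has a fixed point in $(0,\infty)$.

*Step 5: there is no jump at the fixed point of a mixed word.* Fix a mixed word $V$, and choose $u_-<u_V<u_+$ in $D\cap(0,1)$. Put

$$x_\pm(z)=Q_z^\pm(u_V)=\lim_kq(V^ku_\pm,z).$$

By (9), $v_z$ is defined and analytic near $x_\pm(z)$, and it fixes that point. The identity $H_z\circ v_z=V\circ H_z$ holds at the distinct points $q(V^ku_\pm,z)$, so it holds near their limit. Let $\nu\ge1$ be the order of the zero of $H_z-u_V$ at $x_\pm(z)$. Comparing leading terms gives

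$$\{v_z'(x_\pm(z))\}^\nu=\rho_V . \tag{10}$$

Thus $|v_z'(x_\pm(z))|<1$. For $z'$ near $z$, the map $v_{z'}$ contracts a fixed neighborhood of $x_\pm(z)$, and its fixed point there is analytic in $z'$. For one sufficiently large $k$ and all $z'$ near $z$, that neighborhood contains $q(V^ku_\pm,z')$. The fixed point must therefore be $x_\pm(z')$.

It follows that $x_-$ and $x_+$ are analytic on $U$. They agree at the $z_n$, so they agree everywhere. By (7) and the identity theorem, $v_z'(x_\pm(z))=\rho_V$ on $U$. Equation (10) now gives $\nu=1$, so that $H_z'(x_\pm(z))\ne0$.

*Step 6: there are no jumps at all.* Fix $z\in U$ and let $N=\{u\in(0,1):Q_z^-(u)<Q_z^+(u)\}$. By (9) and Rolle's theorem, each of the disjoint jump intervals contains a zero of $H_z'$. Since $H_z$ is analytic and nonconstant, $N$ has no accumulation point in $(0,1)$.

Every $u\in(0,1)$ is $Lu'$ or $Ru'$ for some $u'\in(0,1)$, except for $u=\alpha$ when $a=\alpha$. In that exceptional case, $Q_z^-(\alpha)=m(z)$ and $Q_z^+(\alpha)=\psi_z(0)$. These analytic functions agree at the $z_n$, so $\alpha\notin N$. In all cases, (9) therefore gives $N\subset L(N)\cup R(N)$. Lemma 3 and Step 5 force $N$ to be empty.

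Consequently $q(\cdot,z)$ extends to an increasing homeomorphism from $[0,1]$ onto $[0,\infty]$, with inverse $H_z$. So $H_z\in\mathcal F$, equations (1) follow from (9), and Step 5 supplies the required positive derivatives. Thus $z$ is regular. ∎

### Completion of the proof

The set of real accumulation points of the regular set is nonempty and closed. By Lemma 4, it is also open and consists of regular points. Hence every real $z$ is regular.

It follows that $e^{\beta_0(t)+\beta_1(t)z}<t$ for all real $z$, so $\beta_1\equiv0$. In particular, $m$ is constant. Next,

$$e^{\gamma_0(0)+\gamma_1(0)z}=Q_z(\alpha)\le Q_z(a)=m$$

for all real $z$. Thus $\psi_z(0)$ equals a constant $c>0$. For $0<t<c$, monotonicity of $\psi_z$ gives

$$e^{\gamma_0(t)+\gamma_1(t)z}=\psi_z(t)-t\ge c-t>0$$

for all real $z$. So $\gamma_1$ vanishes on $(0,c)$, and hence everywhere by analyticity.

Neither curve now depends on $z$. By Theorem 1(3) with $\tau=\infty$, neither does $F_z$. ∎

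## Appendix D: Proof of Proposition 1

Fix $z\in[0,1]$, and write $x=t/(1+t)$ and $y=1-x$. Then $\psi(t)=t+1$, and

$$\varphi(t)=x-x^2\,\frac{e^{zy^2}-1}{y},\qquad\theta'(t)=e^{zy^2}(1-y^2-2zx^2y^2).$$

For $t>0$, we have $0<\theta'(t)<1$, because $1-y^2>x>2x^2y^2$ and $e^{y^2}(1-y^2)<1$. Thus $\varphi$ is an increasing bijection from $[0,\infty]$ onto $[0,1]$, with $0<\varphi'<1$ on $(0,\infty)$.

*Existence.* Following de Rham (1957), consider the operator

$$(\mathcal TF)(t)=\begin{cases}F(\varphi^{-1}(t))/2,&t\le1,\\ \{1+F(t-1)\}/2,&t\ge1.\end{cases}$$

It contracts the continuous distribution functions on $[0,\infty)$ that vanish at zero, in the supremum norm. Its fixed point $F$ satisfies (1). Iterating (1) shows that $0<F<1$ on $(0,\infty)$.

For $0<u<1$, let $l(u)$ be the length of $F^{-1}\{u\}$. Then $l(1/2)=0$, $l(Ru)=l(u)$ and $l(Lu)\le l(u)$. The last inequality is strict when $l(u)>0$. If $\{u:l(u)\ge l_0\}$ were nonempty for some $l_0>0$, it would satisfy the hypotheses of Lemma 3. We would obtain a mixed word $V$ with $l(u_V)=l(Vu_V)<l(u_V)$, a contradiction. Hence $F\in\mathcal F$. Uniqueness follows from Theorem 1(3).

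*Singularity.* We use a rescaling argument of the kind in Shub and Sullivan (1985). Express all maps in the coordinate $x\in[0,1]$. Both $\varphi$ and $\psi$ are then analytic with positive derivatives on $[0,1]$, and $\varphi'(0)=1$.

For nondyadic $u$, let $V_n=A_1\cdots A_n$ be the word with $u\in V_n[0,1]$, and let $v_n$ be the corresponding composition of $\varphi$ and $\psi$. Let $S_n(u)$ be the sum, over $1\le k\le n$, of the lengths of the images of $[0,1]$ under the compositions corresponding to $A_{k+1}\cdots A_n$. The oscillation of $\log v_n'$ is at most $CS_n(u)$.

For uniform $u$, the letters are independent and equiprobable. The $2^j$ images under compositions of length $j$ tile $[0,1]$, so $\int S_n(u)\,du\le2$. By Fatou's lemma, $\liminf_nS_n(u)<\infty$ almost everywhere.

If $F$ were not singular, we could choose such a $u$ at which $Q$ has a finite positive derivative. Since $v_n=Q\circ V_n\circ F$, differentiability at $u$ would give

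$$\frac{v_n(x)-v_n(0)}{v_n(1)-v_n(0)}\longrightarrow F(x).$$

Along a subsequence, the functions on the left have derivatives bounded above and away from zero. Hence $F$ would be bi-Lipschitz, and $\varphi^n(1)=Q(2^{-n})\asymp2^{-n}$. This contradicts $\varphi^{n+1}(1)/\varphi^n(1)\to\varphi'(0)=1$. ∎
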